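# Calibrated Kernel Bayes' Rule: Minimax Pointwise Rates and Confidence Intervals for a Sampled Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated version of the kernel Bayes' rule is proposed for estimating a posterior expectation at a given observation, from $n$ i.i.d. training pairs and $n$ independent draws from the prior. Under the two range conditions of Fukumizu, Song and Gretton, its error is $O_p(n^{-2/5})$, where their theorem gives $O_p(n^{-4/27})$. The new rate is minimax optimal in the worst case over bounded kernels. More generally, for range exponents $0\le\beta\le1/2$ on the prior density ratio and $\nu\ge3/2$ on the posterior expectation, this minimax exponent is shown to be $\min\{\frac{\nu}{2\nu+1},\frac{(2\beta+1)\nu}{2\nu+2}\}$. At the original value $\nu=2$, the exponent $\beta=1/2$ can therefore be lowered without loss to any $\beta>1/10$, but not below $1/10$. Under the original range conditions and two nondegeneracy conditions, a second estimator is asymptotically normal and gives confidence intervals of length $o_p(n^{-3/8})$.

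## 1 Introduction

Embedding probabilities in a reproducing kernel Hilbert space (RKHS) makes Bayesian inference possible when the prior and the likelihood are accessible only through samples. The kernel Bayes' rule (KBR) of Fukumizu, Song and Gretton [4] uses $n$ pairs from a law $P$ and an estimate of the kernel mean of a prior $\Pi$. It estimates $g(y)=E[f(Z)\mid W=y]$, where $(Z,W)$ has density $\pi(x)p(y|x)$. Their main result [4, Theorem 5] assumes
$$\pi/p_X\in\mathcal R(C_{XX}^{1/2}),\qquad g\in\mathcal R(C_{WW}^{2}),\tag{1}$$
where $C_{XX},C_{WW}$ are covariance operators and $\mathcal R$ denotes the range. If the prior mean has error $O_p(n^{-\alpha})$, $0<\alpha\le1/2$, the error at $y$ is $O_p(n^{-8\alpha/27})$. In the case they single out, a prior given by $n$ i.i.d. draws, this is $n^{-4/27}$.

We study priors given by $\ell$ i.i.d. draws, so that $\ell\asymp n^{2\alpha}$ corresponds to accuracy $n^{-\alpha}$. By modifying the estimator, we improve the theorem in three ways.

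- **Rate.** Under (1), the exponent rises from $8\alpha/27$ to $4\alpha/5$. No estimator has a better uniform guarantee for all bounded kernels.
- **Hypotheses.** The same rate holds if $\pi/p_X\in\mathcal R(C_{XX}^\beta)$ for some $\beta>1/10$, and $f$ need only be bounded. When $\ell\asymp n$, the threshold $1/10$ is sharp, and we find the minimax exponent for $0\le\beta\le1/10$ as well.
- **Limit law.** Under (1) and two nondegeneracy conditions, we obtain a studentized central limit theorem centered at the true posterior expectation.

Some information about the prior beyond an error bound on its kernel mean is necessary for these rates (Sec. 2.3).

The journal version of KBR [5] has the same pointwise rate under (1), and gives $n^{-\alpha/3}$ for an error averaged over $y$. Importance-weighted KBR [14] estimates the conditional operator at rate $n^{-\alpha\beta\nu/((\beta+1)(\nu+1))}$ for range exponents $\beta,\nu\le1/2$. In regression under target shift, optimal rates are known when the density ratio is given [6]. With an estimated ratio, [8] (covariate shift) and [9] (target shift) approach or recover the usual regression rates when enough data are devoted to the ratio. The present results are pointwise, need only comparable sample sizes, and assume nothing on the likelihood beyond the condition on $g$.

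Several tools come from elsewhere. Lemma 1 combines Vovk's defensive forecasting [13] with the potentials of Cover [3] and Rakhlin, Shamir and Sridharan [11]. The use of calibration to transfer a mean between distributions follows Kim et al. [7]. The covariance inductions follow [1, 2]. One-step bias correction and the training of nuisance functions on separate samples are standard [10]. The lower bound uses random signs as in [12] and moment matching in the spirit of [15]. The main new ingredient is a variance-sensitive integration rule (Proposition 3).

## 2 Calibrated kernel expression of Bayes' rule

### 2.1 Kernels, probabilities and range conditions

Let $k_{\mathcal X},k_{\mathcal Y}$ be measurable positive definite kernels, bounded by one, with separable RKHSs $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y}$. Write $k_x=k_{\mathcal X}(\cdot,x)$, $k_y=k_{\mathcal Y}(\cdot,y)$ and $P\varphi=\int\varphi\,dP$.

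Let $(X,Y)\sim P$ and $r=d\Pi/dP_X$. Let $(Z,W)$ have the law $dQ=r(x)\,dP$, and put
$$C_{XX}=E[k_X\otimes k_X],\qquad C_{WW}=E[k_W\otimes k_W].$$
Fix $y\in\mathcal Y$ and a measurable $f$ with $|f|\le1$. After rescaling, this covers every $f\in\mathcal H_{\mathcal X}$.

Throughout, $0\le\beta\le1/2$, $\nu\ge3/2$ and $R\ge1$. We write $(P,\Pi)\in\mathcal P(\beta,\nu,R)$ if $r$ and $g=E[f(Z)\mid W=\cdot\,]$ have versions
$$r=C_{XX}^\beta r^\circ,\qquad g=C_{WW}^\nu g^\circ,\qquad \|r^\circ\|,\|g^\circ\|\le R.$$
These versions are always used. In particular $\|r\|,\|g\|\le R$, and $0\le r\le R$ almost everywhere. Condition (1) is the case $\beta=1/2$, $\nu=2$. The symbol $\lesssim$ hides constants depending only on $\nu$ and $R$.

The data are $n$ i.i.d. pairs from $P$ and, independently, $\ell$ i.i.d. points from $\Pi$. Set $N=\min(n,\ell)$ and $m=\lfloor N/4\rfloor\ge2$. We form four disjoint blocks, each written as $(X_t,Y_t,U_t)_{t\le m}$ with $U_t\sim\Pi$.

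### 2.2 Calibrated kernel Bayes' rule

We first reduce the problem to a single integral. All proofs are in the Supplementary material.

On block 1, let $L_X$ and $L_U$ be the strictly lower triangular matrices with entries $k_{\mathcal X}(X_t,X_s)$ and $k_{\mathcal X}(U_t,X_s)$ for $s<t$. Define
$$\mu^T=\tfrac1m\mathbf 1^TL_U(I+L_X)^{-1},\qquad \hat C=\sum_t\mu_t\,k_{Y_t}\otimes k_{Y_t},\qquad \hat q=\sum_t\mu_tf(X_t)k_{Y_t}.$$
For $0<\lambda\le1$, let $\Lambda$ project onto the eigenspaces of $\hat C$ with eigenvalues above $\lambda$. Let $T$ invert $\hat C$ on these eigenspaces and vanish on their orthogonal complement. Put
$$\hat g=T\hat q,\qquad \hat w=Tk_y,\qquad \phi(x,y')=\hat w(y')\{f(x)-\hat g(y')\}.$$
Then $|\phi|\le B:=\|\hat w\|(1+\|\hat g\|)$. We read $\phi/B$ as zero if $B=0$.

The quantity $\hat g(y)+Q\phi$ will be close to $g(y)$, so it remains to estimate $Q\phi$. The difficulty is that $B^2$ may be of order $\lambda^{-2}$, while $Q\phi^2$ is at most of order $\lambda^{-1}$. The leading integration error must depend on the latter. We use the following forecasting rule.

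**Lemma 1.** *Let $F:\mathbb R^m\to\mathbb R$ be convex. In round $t\le m$, a forecaster is shown a continuous map $\psi_t$ from $[-1,1]$ to the unit ball of a Hilbert space. It announces $v_t\in[-1,1]$ and is then shown $e_t$ with $|v_t+e_t|\le1$. The deterministic rule of Sec. A guarantees, for every such sequence,*
$$F(e)+\Big\|\sum_te_t\psi_t(v_t)\Big\|^2\le EF(2\varepsilon)+4m,$$
*where $\varepsilon$ is a vector of independent uniform signs.*

On block 2, compute a rough estimate $\hat r=\rho_m$ of the density ratio by
$$\rho_0=0,\qquad \rho_t=\rho_{t-1}+m^{-1/2}\{k_{U_t}-\rho_{t-1}(X_t)k_{X_t}\}.\tag{2}$$
Block 3 is used for the integration rule of Fig. 1.

> **Input:** block 3, $\hat r$, and a function $\varphi:\mathcal X\times\mathcal Y\to[-1,1]$.
>
> **Computation:**
>
> 1. Toss independent fair coins $S_t\in\{0,1\}$ and put $O_t=1-S_t$. Let $\xi_t=U_t$ if $S_t=1$, and $\xi_t=X_t$ otherwise.
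> 2. Round $\min\{1,\max\{\hat r(\xi_t),m^{-1/4}\}\}$ up to a power of two, called the level $\omega_t$. There are at most $J=1+\lfloor\frac14\log_2m\rfloor$ levels.
> 3. As functions of $e\in\mathbb R^m$, define
> $$b_t=\sum_{s<t,\ \omega_s=\omega_t}k_{\mathcal X}(\xi_t,\xi_s)(e_s-b_s),\qquad h=\sum_t(e_t-b_t)k_{\xi_t},$$
> $$F(e)=\|h\|^2+J^{-1}\sum_th(\xi_t)^2+\sum_tb_t^4 .$$
> 4. For $t=1,\dots,m$, obtain $v_t$ from Lemma 1 with this $F$ and $\psi_t(v)=vk_{\xi_t}$. Set
> $$e_t=O_t\{\varphi(X_t,Y_t)-v_t\},\qquad c_t=\sum_{s<t}k_{\mathcal X}(\xi_t,\xi_s)(S_sb_s-O_sc_s).$$
>
> **Output:** $\hat Q(\varphi)=\frac2m\sum_tS_t(v_t+b_t+c_t)$.

*Figure 1: Calibrated integration.*

The *calibrated KBR estimator* is
$$\hat\theta=\hat g(y)+B\,\hat Q(\phi/B).\tag{3}$$
It requires only Gram matrix operations and, in each round, a root of a polynomial of degree at most three. The next two propositions control its two stages, for $(P,\Pi)\in\mathcal P(\beta,\nu,R)$.

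**Proposition 2.** *Put*
$$\eta=\|\hat C-C_{WW}\|_{HS}+\|\hat q-C_{WW}g\|,\qquad \kappa=\|(I-\Lambda)k_y\|+\lambda\|\hat w\|\le2,$$
*and $\mathcal N_y(\lambda)=\langle k_y,(C_{WW}+\lambda)^{-1}k_y\rangle\le1/\lambda$. Then $E\eta^2\lesssim1/m$. On the event $\eta\le\lambda$,*
$$\|\hat g-g\|\lesssim\lambda^\nu+\eta/\lambda,\qquad B\lesssim\kappa/\lambda,\qquad Q\phi^2\lesssim\mathcal N_y(\lambda),$$
$$|\hat g(y)+Q\phi-g(y)|\lesssim\kappa\,(\lambda^\nu+\eta+\eta^2/\lambda^2).\tag{4}$$

**Proposition 3.** *For every fixed measurable $\varphi$ with $|\varphi|\le1$,*
$$E\{\hat Q(\varphi)-Q\varphi\}^2\lesssim\frac1m\Big\{Q\varphi^2+m^{-1/4}+\Big(\frac{\log m}m\Big)^{2\beta}\Big\}.$$

### 2.3 Optimal consistency rate

**Theorem 4.** *Let $0\le\beta\le1/2$ and $\nu\ge3/2$, and take*
$$\lambda=\max\Big\{m^{-\frac1{2\nu+1}},\ \big[m^{-1/2}(m^{-1}\log m)^{\beta}\big]^{\frac1{\nu+1}}\Big\}.$$
*For each $\delta>0$ there are $A$ and $m_0$, depending only on $\delta,\nu,R$, such that for $m\ge m_0$, every $y$, and every $(P,\Pi)\in\mathcal P(\beta,\nu,R)$,*
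$$\Pr\big(|\hat\theta-g(y)|>A\lambda^\nu\big)\le\delta .$$
*In particular, the error is $O_p(N^{-\nu/(2\nu+1)})$ if $\beta>1/(4\nu+2)$. Under (1) it is $O_p(N^{-2/5})$.*

**Theorem 5.** *There are fixed characteristic kernels on countable spaces, a function $f\in\mathcal H_{\mathcal X}$ with $|f|\le1$, and a point $y$ with the following property. For $0\le\beta\le1/2$, $\nu\ge3/2$, $R\ge36$ and $\epsilon>0$, there is $c>0$ such that, for all $n,\ell\ge1$, every possibly randomized estimator $\tilde\theta$ satisfies*
$$\sup_{\mathcal P(\beta,\nu,R)}\Pr\Big(|\tilde\theta-g(y)|\ge c\max\big\{N^{-\frac\nu{2\nu+1}},\ (n+\ell)^{-\frac{(2\beta+1)\nu}{2\nu+2}-\epsilon}\big\}\Big)\ge\frac14 .$$

For $\beta>1/(4\nu+2)$ the two bounds agree up to constants, whatever the ratio of $n$ to $\ell$. For $n\asymp\ell$ they determine the minimax exponent, in the worst case over kernels, throughout the stated range:
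$$\min\Big\{\frac{\nu}{2\nu+1},\ \frac{(2\beta+1)\nu}{2\nu+2}\Big\}.$$
At $\nu=2$ this is $\min\{2/5,(2\beta+1)/3\}$. Even the assumption $r\in\mathcal H_{\mathcal X}$ then gives $n^{-1/3}$.

The prior sample cannot be replaced by an arbitrary $n^{-\alpha}$-accurate kernel mean. With that information alone, the worst-case error under (1) is at least of order $n^{-2\alpha/3}$, which exceeds $n^{-4\alpha/5}$ (end of Sec. D).

## 3 Interval estimation with the calibrated rule

For confidence intervals we use a correction that is a conditionally i.i.d. average. Keep $\hat g,\phi,B$ and $\hat r$ as above, now with $\lambda=m^{-1/4}$. On block 3, run Lemma 1 with
$$F=0,\qquad \psi_t(v)=2^{-1/2}(k_{X_t},vk_{X_t})\in\mathcal H_{\mathcal X}\oplus\mathcal H_{\mathcal X},\qquad e_t=\phi(X_t,Y_t)/B-v_t .$$
Let $V_t(x)$ be the forecast that would be issued in round $t$ if $X_t=x$, and put $V=\frac Bm\sum_tV_t$. On block 4, compute
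$$D_t=V(U_t)+\hat r(X_t)\{\phi(X_t,Y_t)-V(X_t)\}.$$
Let $\bar D$ and $\hat\sigma^2$ be their empirical mean and variance, and set $\check\theta=\hat g(y)+\bar D$.

**Theorem 6.** *Fix $(P,\Pi)$ satisfying (1). Assume that*

*(i) $k_y$ is orthogonal to the null space of $C_{WW}$;*

*(ii) some $u\in\mathcal H_{\mathcal Y}$ satisfies $u(y)\ne0$ and $|u(W)|\le\operatorname{Var}[f(Z)\mid W]$ almost surely.*

*Then, as $N\to\infty$, the statistic $\sqrt m\,\{\check\theta-g(y)\}/\hat\sigma$ converges in law to a standard normal variable, and*
$$\hat\sigma^2=O_p\big(\mathcal N_y(m^{-1/4})\big)=o_p(m^{1/4}).$$

Thus $\check\theta\pm z\hat\sigma/\sqrt m$, with $z$ a normal quantile, has asymptotically exact coverage and length $o_p(N^{-3/8})$. It requires no knowledge of $R$.

Condition (i) holds if $C_{WW}$ is injective. Condition (ii) holds if $k_{\mathcal Y}(y,y)>0$ and the posterior variance is bounded away from zero, by taking a small multiple of $k_y$. The coverage statement is for a fixed distribution. The exponent $3/8$ is slightly below $2/5$ because the smaller $\lambda$ is used to make the bias negligible.

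## 4 Conclusion

For an i.i.d. sample from the prior, calibration raises the pointwise rate of kernel Bayesian inference under (1) to the minimax rate $N^{-2/5}$. For comparable sample sizes, we have also located the prior smoothness at which this rate is lost. Under nondegeneracy conditions, a related estimator gives valid confidence intervals. The subpolynomial factors at and below the threshold, the range $\nu<3/2$, and a data-driven choice of $\lambda$ are left open.

# Supplementary material

## A Forecasts and the density ratio

**Proof of Lemma 1.** Put
$$F_t(e_1,\dots,e_t)=EF(e_1,\dots,e_t,2\varepsilon_{t+1},\dots,2\varepsilon_m),\qquad \Psi_t=\sum_{s\le t}e_s\psi_s(v_s).$$
In round $t$, define the continuous functions
$$\Gamma(a,v)=F_t(e_1,\dots,e_{t-1},a)+2a\langle\Psi_{t-1},\psi_t(v)\rangle,\qquad d(v)=\Gamma(1-v,v)-\Gamma(-1-v,v).$$
The rule takes $v_t=1$ if $d(1)\ge0$. Otherwise it takes $v_t=-1$ if $d(-1)\le0$. In the remaining case it takes the smallest zero of $d$ in $[-1,1]$.

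The function $\Gamma(\cdot,v)$ is convex, and its average over $\{-2,2\}$ is $F_{t-1}$. Its mean under any centered law on $[-2,2]$ is therefore at most $F_{t-1}$. In particular,
$$\tfrac{1+v}2\,\Gamma(1-v,v)+\tfrac{1-v}2\,\Gamma(-1-v,v)\le F_{t-1}.$$
In each of the three cases, the left side at $v=v_t$ equals the larger of the two values of $\Gamma$. Since $e_t\in[-1-v_t,1-v_t]$, convexity gives $\Gamma(e_t,v_t)\le F_{t-1}$. Hence
$$F_t+\|\Psi_t\|^2\le F_{t-1}+\|\Psi_{t-1}\|^2+4.$$
Sum over $t$. ∎

**Lemma 7.** *The estimator (2) satisfies, for every fixed $a\in\mathcal H_{\mathcal X}$,*
$$E\|\hat r\|^2\lesssim1,\qquad E\|\hat r-r\|^2_{L^2(P_X)}\lesssim m^{-1/2},\qquad E\langle\hat r-r,a\rangle^2\lesssim m^{-\beta}\|a\|^2 .$$

**Proof.** Write $\gamma=m^{-1/2}$, $C=C_{XX}$ and $\bar\rho_t=E\rho_t$. Since $Ek_{U_t}=Cr$, we have $r-\bar\rho_t=(I-\gamma C)^tr$, and so $\|\bar\rho_t\|\le R$. The inequality $x^p(1-\gamma x)^m\le(\gamma m)^{-p}$ for $x,p\in[0,1]$ gives
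$$\|r-\bar\rho_m\|\le Rm^{-\beta/2},\qquad \|r-\bar\rho_m\|_{L^2(P_X)}\le Rm^{-1/4}.\tag{5}$$

Let $A_t=I-\gamma k_{X_t}\otimes k_{X_t}$, and let $\zeta_t$ be $k_{U_t}-\bar\rho_{t-1}(X_t)k_{X_t}$ minus its mean. Then
$$\rho_t-\bar\rho_t=A_t(\rho_{t-1}-\bar\rho_{t-1})+\gamma\zeta_t,\qquad EA_t^2\preceq I-\gamma C,\qquad \operatorname{Cov}\zeta_t\preceq2R^2C .$$
The variable $\rho_{t-1}-\bar\rho_{t-1}$ is centered and independent of $(A_t,\zeta_t)$. Thus $\Sigma_t=\operatorname{Cov}\rho_t$ satisfies
$$\Sigma_t=E[A_t\Sigma_{t-1}A_t]+\gamma^2\operatorname{Cov}\zeta_t .$$
By induction, $\Sigma_t\preceq2R^2\gamma I$ and $\operatorname{tr}\Sigma_t\le2R^2\gamma^2t$. In particular $\operatorname{Var}\hat r(x)\le2R^2\gamma$ for all $x$. Combining these bounds with (5) and $\beta\le1/2$ proves the claims. ∎

## B Proof of Proposition 2

**The weights.** Let $\Phi$ be a measurable map from $\mathcal X\times\mathcal Y$ to the unit ball of a separable Hilbert space $\mathcal K$, and write $\Phi_t=\Phi(X_t,Y_t)$. Define $\mathcal K$-valued functions $G_t\in\mathcal K\otimes\mathcal H_{\mathcal X}$ by
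$$G_0=0,\qquad a_t=\Phi_t-G_{t-1}(X_t),\qquad G_t=G_{t-1}+a_t\otimes k_{X_t}.$$
Then $(I+L_X)a=(\Phi_t)_t$, so $\sum_t\mu_t\Phi_t=\frac1m\sum_tG_{t-1}(U_t)$. Expanding the square gives
$$\|G_t\|^2\le\|G_{t-1}\|^2+\|\Phi_t\|^2-\|G_{t-1}(X_t)\|^2 .$$
Consequently $\|G_m\|^2+\sum_t\|G_{t-1}(X_t)\|^2\le m$.

The variables $M_t=G_{t-1}(U_t)+r(X_t)a_t-Q\Phi$ are martingale differences. Since $r\le R$, they satisfy $E\|M_t\|^2\lesssim1+E\|G_{t-1}(X_t)\|^2$, and so $E\|\sum_tM_t\|^2\lesssim m$. Also $\|\sum_tr(X_t)a_t\|\le\|r\|\,\|G_m\|\le R\sqrt m$. Hence
$$E\Big\|\sum_t\mu_t\Phi_t-Q\Phi\Big\|^2\lesssim1/m.$$
Taking $\Phi=k_Y\otimes k_Y$ and $\Phi=f(X)k_Y$ gives $E\eta^2\lesssim1/m$.

**The bias.** Write $C=C_{WW}$ and assume $\eta\le\lambda$. The function $\chi(x)=\min\{\max\{x,0\},1\}^\nu$ is $\nu$-Lipschitz. Expanding in eigenbases of $\hat C$ and $C$ shows that $\|\chi(\hat C)-\chi(C)\|_{HS}\le\nu\eta$. Since $\|(I-\Lambda)\chi(\hat C)\|\le\lambda^\nu$,
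$$\|(I-\Lambda)g\|\le R(\lambda^\nu+\nu\eta).$$
The identity $\hat g-g=T(\hat q-\hat Cg)-(I-\Lambda)g$ now gives the bound on $\|\hat g-g\|$. It follows that $\|\hat g\|\lesssim1$ and $B\lesssim\kappa/\lambda$.

We have $Q\phi=\langle C\hat w,g-\hat g\rangle$, $\hat C\hat w=\Lambda k_y$ and $(I-\Lambda)\hat g=0$. Therefore
$$\hat g(y)+Q\phi-g(y)=-\langle(I-\Lambda)k_y,(I-\Lambda)g\rangle+\langle(\hat C-C)\hat w,\hat g-g\rangle .$$
In absolute value, the first term is $\lesssim\kappa(\lambda^\nu+\eta)$ and the second is $\lesssim\kappa(\eta/\lambda)(\lambda^\nu+\eta/\lambda)$. This proves (4).

**The variance.** Let $s=\langle\hat w,(C+\lambda)\hat w\rangle$. Since $\hat w=\Lambda\hat w$,
$$s\le\langle\hat w,(\hat C+2\lambda)\hat w\rangle\le3\langle\hat w,\hat C\hat w\rangle=3\langle\hat w,k_y\rangle\le3\sqrt{s\,\mathcal N_y(\lambda)}.$$
Thus $Q\phi^2\le(1+\|\hat g\|)^2s\lesssim\mathcal N_y(\lambda)$. ∎

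## C Proofs of Proposition 3 and Theorem 4

**Proof of Proposition 3.** Write $k_t=k_{\xi_t}$, $r_t=r(\xi_t)$, $\varphi_t=\varphi(X_t,Y_t)$ and $z_t=v_t+b_t+c_t$. Let $\mathcal F_t$ be generated by block 2, all of $\xi_1,\dots,\xi_m$, and $(S_s,O_s\varphi_s)_{s\le t}$. Then $v_t,b_t,c_t$ are $\mathcal F_{t-1}$-measurable, and
$$\Pr(S_t=1\mid\mathcal F_{t-1})=\frac{r_t}{1+r_t}.$$
Hence $S_t-O_tr_t$ has conditional mean zero and conditional variance $r_t$.

Put $H_t=\sum_{s\le t}(S_sb_s-O_sc_s)k_s$, so that $c_t=H_{t-1}(\xi_t)$. From $O_t(\varphi_t-z_t)=(e_t-b_t)+(S_tb_t-O_tc_t)$ we obtain
$$\frac m2\hat Q(\varphi)=\sum_tO_tr_t\varphi_t+\sum_t(S_t-O_tr_t)z_t-\langle r,H_m\rangle-\langle r,h\rangle .\tag{6}$$
The first sum has mean $\frac m2Q\varphi$ and variance at most $mR\,Q\varphi^2$. The second has second moment $E\sum_tr_tz_t^2$. Let $\mathcal V=mQ\varphi^2+m^{3/4}$. It suffices to show
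$$E\sum_tr_t(v_t^2+b_t^2+c_t^2)+E\|H_m\|^2\lesssim\mathcal V,\qquad E\langle r,h\rangle^2\lesssim m(J/m)^{2\beta}.\tag{7}$$

*Step 1: deterministic bounds.* Fix the points and their levels. For a level $\omega$, let $h^\omega_t=\sum_{s\le t,\,\omega_s=\omega}(e_s-b_s)k_s$. When $\omega_t=\omega$,
$$b_t=h^\omega_{t-1}(\xi_t),\qquad h_t^\omega=(I-k_t\otimes k_t)h_{t-1}^\omega+e_tk_t,\qquad \|h_t^\omega\|^2\le\|h_{t-1}^\omega\|^2+e_t^2-b_t^2 .$$
Thus, for every $e\in\mathbb R^m$,
$$\|h^\omega_m\|^2+\sum_{\omega_t=\omega}b_t^2\le\sum_{\omega_t=\omega}e_t^2 .\tag{8}$$

Now substitute independent uniform signs for $e$. Since $(I-k_t\otimes k_t)^2+k_t\otimes k_t\preceq I$, induction gives $\operatorname{Cov}h_t^\omega\preceq I$. Different levels are independent and centered. Hence $Eh(\xi_t)^2\le J$ and, by (8), $E\|h\|^2\le m$. Each $b_t$ is a linear combination of signs with variance at most one, so $Eb_t^4\le3$. Therefore $EF(2\varepsilon)\le56m$.

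By Lemma 1, the actual sequence $e$ always satisfies
$$\|h\|^2+J^{-1}\sum_th(\xi_t)^2+\sum_tb_t^4+\Big\|\sum_te_tv_tk_t\Big\|^2\le60m.\tag{9}$$

*Step 2: the forecasts.* We have $O_tv_t^2+e_t^2=O_t\varphi_t^2-2e_tv_t$. By (9), $|\sum_tr_te_tv_t|\le R\sqrt{60m}$. Since $E[O_t\mid\mathcal F_{t-1}]\ge1/(1+R)$, it follows that
$$E\sum_tr_t(v_t^2+e_t^2)\lesssim mQ\varphi^2+\sqrt m\le\mathcal V .$$

*Step 3: the first correction.* Put $\Delta_t=|\hat r(\xi_t)-r_t|$. By construction,
$$r_t\le R(\omega_t+\Delta_t),\qquad \omega_t\le2(r_t+\Delta_t+m^{-1/4}).$$
By (8), $\sum_t\omega_tb_t^2\le\sum_t\omega_te_t^2$. Using also (9) and $|e_t|\le2$,
$$\sum_tr_tb_t^2\lesssim\sum_tr_te_t^2+m^{3/4}+\sum_t\Delta_t(e_t^2+b_t^2)\lesssim\sum_tr_te_t^2+m^{3/4}+\Big(m\sum_t\Delta_t^2\Big)^{1/2}.$$
The point $\xi_t$ is independent of $\hat r$ and has density $(1+r)/2\le R$ with respect to $P_X$. Lemma 7 gives $E\sum_t\Delta_t^2\lesssim\sqrt m$. Hence $E\sum_tr_tb_t^2\lesssim\mathcal V$.

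*Step 4: the second correction.* We have
$$\|H_t\|^2-\|H_{t-1}\|^2\le S_t(2b_tc_t+b_t^2)-O_tc_t^2 .$$
The conditional mean of the right side is
$$\frac{2r_tb_tc_t+r_tb_t^2-c_t^2}{1+r_t}\le2r_tb_t^2-\frac{c_t^2}{2(1+R)},$$
where we used $2r_tb_tc_t\le2r_t^2b_t^2+c_t^2/2$. Summing gives $E\|H_m\|^2+E\sum_tc_t^2\lesssim\mathcal V$. The first part of (7) follows.

*Step 5: the remainder.* Put $\epsilon=J/m$ and $a=(C_{XX}+\epsilon)^{-1}r$. The range condition gives
$$\|\epsilon a\|\le R\epsilon^\beta,\qquad \|a\|_{L^2(P_X)}\le R\epsilon^{\beta-1/2}.$$
Let $r'=r-\frac2m\sum_tO_ta(\xi_t)k_t$. Its mean is $r-C_{XX}a=\epsilon a$, so
$$E\|r'\|^2\le\|\epsilon a\|^2+\tfrac2m\|a\|_{L^2(P_X)}^2\lesssim\epsilon^{2\beta}.$$
The Cauchy–Schwarz inequality and (9) give
$$\langle r,h\rangle^2\lesssim m\|r'\|^2+\frac Jm\sum_tO_ta(\xi_t)^2.$$
The expectation is $\lesssim m\epsilon^{2\beta}+J\epsilon^{2\beta-1}=2m\epsilon^{2\beta}$. This completes (7). ∎

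**Proof of Theorem 4.** Since $\nu\ge3/2$, the chosen $\lambda$ satisfies
$$\lambda\ge m^{-1/4},\qquad (m\lambda)^{-1/2}\le\lambda^\nu,\qquad \lambda^{-1}m^{-1/2}(m^{-1}\log m)^\beta\le\lambda^\nu .$$
By Proposition 2, there is $A_0$ such that $\eta\le A_0m^{-1/2}$ with probability at least $1-\delta/2$. For large $m$, this event implies $\eta\le\lambda$. On it, $\eta+\eta^2/\lambda^2\le(A_0+A_0^2)m^{-1/2}$, so the right side of (4) is at most a constant times $\lambda^\nu$.

Conditionally on block 1, and on the same event, Proposition 3 gives
$$E\{B\hat Q(\phi/B)-Q\phi\}^2\lesssim\frac1{m\lambda}+\frac{m^{-1/4}+(m^{-1}\log m)^{2\beta}}{m\lambda^2}\lesssim\lambda^{2\nu}.$$
Chebyshev's inequality finishes the proof. ∎

## D Proof of Theorem 5

We use the usual testing bound. Suppose two mixtures over the class have $g(y)=\Delta$ and $g(y)=-\Delta$, and their data laws are within total variation distance $1/2$. Then every estimator errs by at least $|\Delta|$ with probability at least $1/4$ under some member of the class.

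**The model.** Let $\mathcal Y=\{0,1\}$, $k_{\mathcal Y}(y,y')=1\{y=y'\}$ and $y=1$. Let $\mathcal X$ consist of the points $x=(j,u,s)$, with *site* $j\in\{0,1,2,\dots\}$ and $u,s\in\{-1,1\}$. Take
$$k_{\mathcal X}(x,x')=\tfrac13\big(1\{x=x'\}+1\{j\ge1,\ j'\ge1\}+ss'\big),\qquad f(x)=s .$$
Both kernels are characteristic, and $f\in\mathcal H_{\mathcal X}$.

The law $P_X$ gives mass $1/2$ to site 0 and masses $p_j>0$, summing to $1/2$, to finitely many other sites. It is uniform within each site. Let $0<\lambda\le1$ and $\tau=(\lambda/4)^\nu$. At site 0, set $Y=0$ and $r=2-\lambda$. At site $j\ge1$, for signs $\sigma_j,\chi_j$, set
$$r(x)=\lambda(1+\tau\sigma_ju),\qquad P(Y=1\mid x)=\tfrac12(1+\chi_j\sigma_jus).\tag{10}$$
Direct summation gives
$$Q(W=1)=\lambda/4,\qquad g(1)=2\tau\sum_{j\ge1}p_j\chi_j,\qquad Qf=0 .$$
Thus $|g(0)|\le|g(1)|\le Q(W=1)^\nu\le Q(W=0)^\nu$. The operator $C_{WW}$ is diagonal with entries $Q(W=0)$ and $Q(W=1)$, so $\|g^\circ\|\le\sqrt2$.

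To check the condition on $r$, let $\iota:\mathcal H_{\mathcal X}\to L^2(P_X)$ be the natural map and $\mathcal L=\iota\iota^*$. If $p_*$ is the smallest positive point mass of $P_X$, then $\frac{p_*}3I\preceq\mathcal L\preceq I$. Since $C_{XX}=\iota^*\iota$, we may take $r^\circ=\iota^*\mathcal L^{-\beta-1}r$, for which
$$\|r^\circ\|=\|\mathcal L^{-\beta-1/2}r\|_{L^2(P_X)}.\tag{11}$$

**The first term.** Use only sites 0 and 1. Then $p_*=1/8$, and any density ratio bounded by 2 has $\|r^\circ\|\le24\sqrt2<34$. Take $\lambda=N^{-1/(2\nu+1)}$.

If $\ell\le n$, compare $\sigma_1=\chi_1=1$ with $\sigma_1=\chi_1=-1$. The law $P$ is the same in both cases, and $g(1)=\pm\tau$. The $\chi^2$ divergence between the priors is at most $4\lambda\tau^2$.

If $n<\ell$, take instead $r\equiv1$, and $P(Y=1\mid x)=\lambda(1\pm\tau s)/2$ at site 1. Again $Q(W=1)=\lambda/4$, $g(1)=\pm\tau$ and $Qf=0$, so both pairs lie in the class. The priors agree, and the $\chi^2$ divergence between the laws $P$ is at most $4\lambda\tau^2$.

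In either case, the Kullback–Leibler divergence between the data laws is at most $4N\lambda\tau^2\le1/16$. Pinsker's inequality and the testing bound give the first term.

**The second term.** Fix an integer $K\ge\max\{2,1/\epsilon\}$. The map $a\mapsto(\sum_{i\le K}a_i^d)_{1\le d\le K}$ has a nonsingular Jacobian at $(1,\dots,K)$, by the Vandermonde determinant. By the inverse function theorem, there are $a,a'\in(0,\infty)^K$ with
$$\sum_ia_i\ne\sum_ia_i',\qquad \sum_ia_i^d=\sum_i(a'_i)^d\quad(2\le d\le K).\tag{12}$$
Put $A=\sum_i(a_i+a'_i)$ and $M=\lceil2(n+\ell)^{1+1/K}\rceil$.

Use (10) with $M$ groups of $2K$ sites. Under hypothesis $\vartheta\in\{-1,1\}$, the pairs $(p_j,\chi_j)$ in each group are an independent uniform permutation of the list
$$\Big(\frac{a_i}{2MA},\ \vartheta\Big)_{i\le K},\qquad\Big(\frac{a_i'}{2MA},\ -\vartheta\Big)_{i\le K}.$$
The $\sigma_j$ are independent uniform signs. Every realization has $g(1)=\vartheta\tau\sum_i(a_i-a'_i)/A$.

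*Membership in the class.* Let $1_0$ and $1_+$ be the indicators of $j=0$ and $j\ge1$. Then
$$r=(2-\lambda)1_0+\lambda1_++\lambda\tau\sigma_ju\,1_+ .$$
Writing $C_K$ for constants depending only on $K$, we have $1/p_*\le C_KM$. On the support of $P_X$,
$$\mathcal L1_0=\tfrac1{24}1_0,\qquad \mathcal L(1_+/P_X)=\tfrac13(1+8KM)1_+ .$$
The three parts of $r$ therefore contribute to (11) at most $34$, $C_K\lambda$ and $C_KM^{\beta+1/2}\lambda^{\nu+1}$. Taking $\lambda=c_0M^{-(\beta+1/2)/(\nu+1)}$ with $c_0$ small ensures $\|r^\circ\|\le36$. With this choice, $|g(1)|$ is at least a positive constant times $(n+\ell)^{-(2\beta+1)\nu/(2\nu+2)-\epsilon}$.

*Indistinguishability.* Each group has mass $1/(2M)$ under $P_X$ and $\lambda/(2M)$ under $\Pi$. The allocation of observations to groups is thus independent of $\vartheta$ and of the random parameters. The probability that some group receives more than $K$ observations is at most $(n+\ell)^{K+1}/M^K\le1/2$. Given the allocation, the groups are independent, and the observations at site 0 have a fixed law. It remains to show that at most $K$ observations in one group have the same joint law under both hypotheses.

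Fix their values. Up to factors free of the parameters, a training observation at site $j$ contributes $p_j(1\pm\chi_j\sigma_j)$ to the likelihood, and a prior observation contributes $p_j(1\pm\tau\sigma_j)$. After averaging over $\sigma_j$, a site visited $d_j\ge1$ times contributes
$$p_j^{d_j}(\alpha_j+\alpha_j'\chi_j).$$
The coefficients depend only on the observed values and $\tau$, and $\alpha'_j=0$ if $d_j=1$.

Averaging over the permutation amounts to summing the product of these factors over injective assignments of the visited sites to the list. By inclusion–exclusion, this sum is a polynomial, with fixed coefficients, in the quantities
$$\sum_{(p,\chi)\text{ in the list}}\ \prod_{j\in I}p^{d_j}(\alpha_j+\alpha_j'\chi)=\alpha_I\sum p^{d}+\alpha'_I\sum\chi p^{d}.$$
Here $I$ is a nonempty set of visited sites and $d=\sum_{j\in I}d_j\le K$. If $d=1$, then $\alpha_I'=0$. If $d\ge2$, then $\sum\chi p^d=0$ by (12). None of these quantities depends on $\vartheta$. The total variation distance is therefore at most $1/2$, which gives the second term. ∎

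**Remark.** Take the first two-point example with $\nu=2$ and $\lambda=n^{-\alpha/3}$. The two prior kernel means differ in norm by at most $\lambda\tau\le n^{-\alpha}$, so either one is an $n^{-\alpha}$-accurate estimate of both. The law $P$ is common to the two cases, while $g(1)=\pm n^{-2\alpha/3}/16$. This proves the last assertion of Sec. 2.3.

## E Proof of Theorem 6

Here $\beta=1/2$, $\nu=2$ and $\lambda=m^{-1/4}$. Write $C=C_{WW}$. The event $\eta\le\lambda$ has probability tending to one.

*Step 1: $\kappa=o_p(1)$.* The operators $I-\Lambda$ and $\lambda T$ are contractions. When $\eta\le\lambda$ we have $\hat C\succeq-\lambda I$, and so
$$\|(I-\Lambda)C\|\le2\lambda,\qquad \|\lambda TC\|\le2\lambda.$$
Thus $\kappa\le2\|k_y-Cw\|+4\lambda\|w\|$ for every $w\in\mathcal H_{\mathcal Y}$. By (i), $k_y$ lies in the closure of $\mathcal R(C)$, so $\kappa=o_p(1)$. Proposition 2 and Lemma 7 now give
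$$B=o_p(m^{1/4}),\qquad B\|\hat r-r\|_{L^2(P_X)}=o_p(1),\qquad \hat g(y)+Q\phi-g(y)=o_p(m^{-1/2}).\tag{13}$$
Moreover, $\|C\hat w-k_y\|\le\kappa$ on this event, and $\|\hat g-g\|=o_p(1)$. Hence $Q\phi=\langle C\hat w,g-\hat g\rangle=o_p(1)$.

*Step 2: calibration.* Put $\varphi=\phi/B$ and
$$a=\frac1m\sum_tP[(\varphi-V_t)k_X],\qquad a'=\frac1m\sum_tP[(\varphi-V_t)V_tk_X].$$
Lemma 1 gives $\|\sum_te_t\psi_t(v_t)\|^2\le4m$. This sum differs from $2^{-1/2}m(a,a')$ by a martingale with second moment at most $4m$. Hence
$$E(\|a\|^2+\|a'\|^2)\le32/m.$$
By Jensen's inequality and the identity $V_t^2+(\varphi-V_t)^2=\varphi^2-2V_t(\varphi-V_t)$,
$$\Pi V^2+Q(\phi-V)^2\le Q\phi^2-2B^2\langle r,a'\rangle=Q\phi^2+o_p(1).\tag{14}$$

*Step 3: centering.* Given blocks 1–3, the $D_t$ are i.i.d. Let $d$ and $\sigma^2$ be their conditional mean and variance. Then
$$d=\Pi V+B\langle\hat r,a\rangle,\qquad Q\phi=\Pi V+B\langle r,a\rangle .$$
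Since $\hat r$ is independent of $a$, Lemma 7 gives $\langle\hat r-r,a\rangle=O_p(m^{-3/4})$. Together with (13),
$$\hat g(y)+d-g(y)=o_p(m^{-1/2}).\tag{15}$$

*Step 4: the variance.* We have $\sigma^2=\operatorname{Var}_\Pi V+\operatorname{Var}_P[\hat r(\phi-V)]$. By (13) and (14),
$$\sigma^2\le\Pi V^2+2R\,Q(\phi-V)^2+8B^2\|\hat r-r\|^2_{L^2(P_X)}\le2R\,Q\phi^2+o_p(1).$$
By (ii), $\mathcal N_y(\lambda)\ge k_{\mathcal Y}(y,y)/2>0$. Proposition 2 thus gives $\sigma^2=O_p(\mathcal N_y(\lambda))$. Condition (i) and dominated convergence give $\lambda\mathcal N_y(\lambda)\to0$.

For a lower bound, note that $P[\hat r(\phi-V)]=B\langle\hat r,a\rangle$ and $\Pi V=Q\phi-B\langle r,a\rangle$ are both $o_p(1)$. Therefore
$$Q|\phi|\le\Pi|V|+P|\hat r(\phi-V)|+2B\|\hat r-r\|_{L^2(P_X)}\le2\sigma+o_p(1).$$
By (ii),
$$|u(W)|\le E[\{f(Z)-\hat g(W)\}^2\mid W]\le(1+\|\hat g\|)\,E[\,|f(Z)-\hat g(W)|\mid W].$$
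Multiplying by $|\hat w(W)|$ and integrating,
$$(1+\|\hat g\|)\,Q|\phi|\ge|\langle C\hat w,u\rangle|=|u(y)|+o_p(1).$$
Hence $\sigma$ exceeds a positive constant with probability tending to one.

*Step 5: normal approximation.* We have $|D_t-d|\le A_m:=2B(1+2\|\hat r\|)=O_p(m^{1/4})$, so $A_m/(\sigma\sqrt m)\to0$ in probability. The Berry–Esseen inequality, applied conditionally on blocks 1–3, shows that $\sqrt m(\bar D-d)/\sigma$ is asymptotically standard normal.

The variable $(m\sigma^2)^{-1}\sum_t(D_t-d)^2$ has conditional mean one and conditional variance at most $A_m^2/(m\sigma^2)$. Also $(\bar D-d)^2/\sigma^2=O_p(1/m)$. Thus $\hat\sigma/\sigma\to1$ in probability. The theorem follows from (15), Step 4 and Slutsky's lemma. ∎
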